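# The Sharp Exponent for Uniqueness in Elliptic Quasi-Variational Inequalities with Gradient Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-variational inequality with constraint $|\nabla u|\le k_c(u)$ and operator $-\operatorname{div}(a(x,u)\nabla u)+\beta(u)$, for which Kano, Kenmochi and Murase proved existence. Here $k_c$ is positive, bounded and continuous, $a$ is bounded and uniformly elliptic, and $\beta$ is strictly monotone. We show that $u$ is unique for loads in $H^{-1}$ if $k_c$ and $a(x,\cdot)$ are $\frac12$-Hölder continuous uniformly in $x$. For loads in $L^2$ a quadratic variation bound independent of $x$ suffices. Two examples, given for every $\gamma\in(0,\frac12)$, show that these exponents are optimal. In dimension $N\ge2$, uniqueness fails for $-\Delta u+u$, $k_c(r)=1+\min\{|r|,1\}^\gamma$ and a load in $H^{-1}$. In a ball of dimension $N\ge3$, it fails for a bounded load, a threshold $C^\gamma$-close to $1$ and measurable coefficients $a(x)$ uniformly close to the identity.

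## 1. Introduction

Let $\Omega$ be a bounded domain in $\mathbf R^N$. Given a positive function $k_c$ on $\mathbf R$, put
$$K(v):=\{\varphi\in H_0^1(\Omega);\ |\nabla\varphi|\le k_c(v)\text{ a.e. on }\Omega\}.$$
For a matrix $a(x,r)$, a maximal monotone graph $\beta$ and a load $g^*\in H^{-1}(\Omega)$, we denote by $P(g^*)$ the problem of finding $u\in K(u)$ and $\tilde u\in L^2(\Omega)$ such that $\tilde u\in\beta(u)$ a.e. and
$$\int_\Omega a(x,u)\nabla u\cdot\nabla(u-\varphi)\,dx+\int_\Omega\tilde u(u-\varphi)\,dx\le\langle g^*,u-\varphi\rangle,\qquad\forall\varphi\in K(u).\tag{1.1}$$

This elastic-plastic torsion problem motivates the existence theory of R. Kano, N. Kenmochi and Y. Murase [9, (1.5) and Application 4.1]. They assume that $k_c$ is bounded and Lipschitz continuous, but continuity can replace the Lipschitz condition in their proof. Related existence theorems are found in M. Kunze and J. F. Rodrigues [10] and in the survey [13]. Uniqueness is not treated in [9]. For gradient constraints it has been obtained by contraction arguments, for certain non-local thresholds and small data (cf. [8,13]).

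We ask how far existence in (1.1) can be improved to unique existence. For equations and for fixed convex sets, the comparison method of J. Carrillo and M. Chipot [4] and M. Chipot and G. Michaille [5] admits coefficients which are $\frac12$-Hölder continuous in $u$, provided that the zero-order term is strictly increasing. A change of unknown makes their method applicable to (1.1). For loads in $L^2$ we weaken the Hölder condition to finite quadratic variation. This condition, and the use of convex combinations of two solutions, are borrowed from J.-F. Le Gall's work [11] on stochastic differential equations. In that theory the exponent is optimal by an example of M. T. Barlow [3].

Our main objective is to prove optimality for (1.1). The elliptic counterexamples known to us (cf. [1]) have no strictly increasing zero-order term. With such a term, the difference of the fluxes of two solutions has to pass through their coincidence set against the direction of diffusion. We obtain this effect from a vector field which vanishes on a von Koch curve and yet has a non-zero flux across it. Such fields go back to H. Whitney [15]; see also A. Norton [12] and J. Harrison and A. Norton [7]. The new point is that the gradient constraint alone can produce them, even when the operator is linear, symmetric and coercive.

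## 2. Main results

Throughout this paper we assume the following.

(a1) $a(x,r)$ is a bounded Carathéodory matrix, and $a(x,r)\xi\cdot\xi\ge c|\xi|^2$ for a constant $c>0$.

(a2) $k_c$ is continuous and $0<k_c\le k^*$ on $\mathbf R$.

**Definition 2.1.** We say that *condition* (V) holds if there is a continuous non-decreasing function $m$ such that
$$|k_c(r)-k_c(s)|^2+|a(x,r)-a(x,s)|^2\le|m(r)-m(s)|,\qquad\text{a.e. }x\in\Omega,\ \forall r,s\in\mathbf R.$$

The case of a linear $m$ is $\frac12$-Hölder continuity. When $a=a(x)$, condition (V) also holds for every continuous $k_c$ of bounded variation.

**Theorem 2.1.** *Assume* (V), *and let $\{u_i,\tilde u_i\}$ solve $P(g_i^*)$, $i=1,2$. Suppose that either*

(a) *$g_1^*,g_2^*\in L^2(\Omega)$, or*

(b) *$m$ is locally Lipschitz continuous and $g_1^*-g_2^*\in L^2(\Omega)$.*

*Then*
$$\int_{\{u_1>u_2\}}(\tilde u_1-\tilde u_2)\,dx\le\int_{\{u_1>u_2\}}(g_1^*-g_2^*)\,dx.\tag{2.1}$$
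*In particular, if $\beta$ is strictly monotone, then $g_1^*\le g_2^*$ implies $u_1\le u_2$, and $g_1^*=g_2^*$ implies $u_1=u_2$.*

**Theorem 2.2.** *Let $N\ge2$, $0<\gamma<\frac12$, and let $\Omega$ be any bounded domain. Put*
$$a=I,\qquad\beta(r)=r,\qquad k_c(r)=1+\min\{|r|,1\}^\gamma.$$
*Then $P(g^*)$ has at least two solutions for some $g^*\in W^{-1,\infty}(\Omega)$. The norm of $g^*$ in $H^{-1}(\Omega)$ can be taken arbitrarily small.*

Thus, for this family of thresholds and $N\ge2$, uniqueness holds for all $g^*\in H^{-1}(\Omega)$ if and only if $\gamma\ge\frac12$. These thresholds satisfy (V), so case (a) of Theorem 2.1 does not extend to loads in $H^{-1}(\Omega)$. The next theorem shows that, for $N\ge3$, the power $2$ in (V) cannot be increased even for bounded loads.

**Theorem 2.3.** *Let $N\ge3$, $\Omega=\{|x|<3\}$, $\beta(r)=r$, $0<\gamma<\frac12$ and $0<\eta_0<1$. Then there are a threshold $k_c$, a symmetric measurable matrix $a=a(x)$ and a radial function $f\in L^\infty(\Omega)$ such that*
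$$\|k_c-1\|_{C^\gamma(\mathbf R)}\le\eta_0,\qquad\|a-I\|_{L^\infty(\Omega)}\le\eta_0,$$
*and $P(f)$ has at least two solutions.*

We do not know whether Theorem 2.3 holds for $N=2$. For coefficients depending on $u$, Proposition 5.1 gives an example with a smooth load in every dimension $N\ge2$.

The examples rely on the following two propositions. We write $A\asymp B$ when $C^{-1}B\le A\le CB$.

**Proposition 2.1.** *Let $\beta(r)=r$, $u\in K(u)$ and $0\le\lambda\in L^\infty(\Omega)$. If $|\nabla u|=k_c(u)$ a.e. on $\{\lambda>0\}$ and*
$$-\operatorname{div}(a\nabla u+\lambda\nabla u)+u=g^*,$$
*then $u$ solves $P(g^*)$.*

**Proof.** Test the equation with $u-\varphi$, where $\varphi\in K(u)$. We have $\lambda\nabla u\cdot\nabla(u-\varphi)\ge0$, because $|\nabla\varphi|\le|\nabla u|$ on $\{\lambda>0\}$. ◇

**Proposition 2.2.**

(a) *For $1<D<2$ there is a closed curve $\Gamma:\mathbf R/\mathbf Z\to\mathbf R^2$ with $|\Gamma(s)-\Gamma(t)|\asymp|s-t|^{1/D}$ for $|s-t|\le\frac12$.*

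(b) *If $X,Y$ are $\alpha$-Hölder continuous and $\alpha>\frac12$, then the Stieltjes integral $\int X\,dY$ exists and*
$$\Big|\int_s^tX\,dY-X(s)(Y(t)-Y(s))\Big|\le C[X]_\alpha[Y]_\alpha|t-s|^{2\alpha}.$$

(c) *Let $Z\subset\mathbf R^2$ be compact and $0<\alpha<1$. Suppose that $\psi:Z\to\mathbf R$ and $W:Z\to\mathbf R^2$ are bounded by $M$ and satisfy*
$$|W(x)-W(y)|\le M|x-y|^\alpha,\qquad|\psi(y)-\psi(x)-W(x)\cdot(y-x)|\le M|x-y|^{1+\alpha}.$$
*Then $\psi$ has an extension with $\|\psi\|_{C^{1,\alpha}(\mathbf R^2)}\le CM$ and $\nabla\psi=W$ on $Z$. It is smooth off $Z$, with $|\nabla^2\psi|\le CM\operatorname{dist}(\cdot,Z)^{\alpha-1}$.*

(d) *For each open set $U\ne\mathbf R^2$ there is a function $g_U$ with Lipschitz continuous gradient such that $g_U\asymp\operatorname{dist}(\cdot,U^c)^2$ and $|\nabla g_U|\le C\operatorname{dist}(\cdot,U^c)$.*

For (a), erect three von Koch arcs of dimension $D$ (cf. [2]) outward on an equilateral triangle. Assertion (b) is due to L. C. Young [16]. Assertion (c) is Whitney's extension theorem, and $g_U$ in (d) is the square of the regularized distance; see [14, Chapter VI, §2].

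## 3. Proof of the uniqueness theorem

The functions $u_i$ are bounded, since $|\nabla u_i|\le k^*$. Put
$$\Phi(r):=\int_0^r\frac{ds}{k_c(s)},\qquad w_i:=\Phi(u_i),\qquad\zeta:=w_1-w_2,$$
$$A_i:=k_c(u_i)\,a(x,u_i),\qquad F_i:=g_i^*-\tilde u_i.$$
Then $|\nabla w_i|\le1$, and the matrices $A_i$ are bounded and uniformly elliptic. Let $M$ equal $m\circ\Phi^{-1}$ on a compact interval containing the ranges of $w_1,w_2$, and extend it continuously by constants. Denote its modulus of continuity by $\omega$. By (V),
$$|A_1-A_2|^2\le C|M(w_1)-M(w_2)|.$$

**Lemma 3.1.** *Suppose that $\phi\in H_0^1(\Omega)$ and $\nabla\phi=\vartheta(\nabla w_i-\xi)$, where $0\le\vartheta\in L^\infty(\Omega)$ and $|\xi(x)|\le1$. Then*
$$\int_\Omega A_i\nabla w_i\cdot\nabla\phi\,dx\le\langle F_i,\phi\rangle.$$

**Proof.** For small $t>0$, the vector $\nabla(u_i-t\phi)/k_c(u_i)$ is at almost every point a convex combination of $\nabla w_i$ and $\xi$. Hence $u_i-t\phi\in K(u_i)$, and we use it in (1.1). ◇

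**Proof of Theorem 2.1.** Let $L$ be non-decreasing, Lipschitz continuous and piecewise $C^1$, with $L(0)=0$. Apply Lemma 3.1 to $L(\zeta)$ with $i=1$ and to $-L(\zeta)$ with $i=2$. Add the results and write $A_1\nabla w_1-A_2\nabla w_2=A_1\nabla\zeta+(A_1-A_2)\nabla w_2$. Young's inequality gives
$$c\int_\Omega L'(\zeta)|\nabla\zeta|^2-\int_\Omega(F_1-F_2)L(\zeta)\le C\int_\Omega L'(\zeta)|M(w_1)-M(w_2)||\nabla w_2|^2.\tag{3.1}$$
For $0<\varepsilon<\frac12$ put
$$L_\varepsilon(t):=\int_0^t\frac{ds}{\max\{|s|,\varepsilon\}},\qquad Y_\varepsilon:=\int_\Omega L_\varepsilon'(\zeta)|\nabla\zeta|^2,$$
$$P_\varepsilon:=\int_\Omega L_\varepsilon'(\zeta)|M(w_1)-M(w_2)||\nabla w_2|^2.$$
It is enough to show that
$$P_\varepsilon=o(|\log\varepsilon|)\quad\text{as }\varepsilon\downarrow0.\tag{3.2}$$
Indeed, $L_\varepsilon(\zeta)^+/|\log\varepsilon|$ converges boundedly to the characteristic function of $\{u_1>u_2\}$, so that (3.1) with $L=L_\varepsilon^+$ then yields (2.1).

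In case (b), $M$ is Lipschitz continuous and $P_\varepsilon$ is bounded.

In case (a), put
$$G(t):=\int_0^t\frac{M(s+\varepsilon)-M(s-\varepsilon)}{2\varepsilon}\,ds,\qquad w^s:=(1-s)w_2+sw_1.$$
Note that $|G|\le\operatorname{osc}M$. Lemma 3.1 applies to $G(w^s)$, with $i=2$ if $0\le s\le\frac12$ and with $i=1$ if $\frac12\le s\le1$. In both cases
$$A_i\nabla w_i\cdot\nabla w^s\ge c|\nabla w_2|^2-C|\nabla\zeta|^2.$$
Since $F_i\in L^1(\Omega)$, integration in $s$ gives
$$\int_\Omega q|\nabla w_2|^2\le C+C\int_\Omega q|\nabla\zeta|^2,\tag{3.3}$$
where
$$q:=\int_0^1G'(w^s)\,ds=\frac1{2\varepsilon}\int_{\mathbf R}\big|\{s\in[0,1];\ |w^s-t|\le\varepsilon\}\big|\,dM(t).$$
The last integrand is at least $\min\{1,\varepsilon/|\zeta|\}$ for $t$ between $w_1$ and $w_2$. It is always at most $\min\{1,2\varepsilon/|\zeta|\}$, and it vanishes at distance more than $\varepsilon$ from that interval. Therefore
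$$\tfrac12L_\varepsilon'(\zeta)|M(w_1)-M(w_2)|\le q\le L_\varepsilon'(\zeta)\,\omega(|\zeta|+2\varepsilon).$$
For $\varepsilon<\delta<1$, we split the last integral in (3.3) at $|\zeta|=\delta$ and obtain
$$P_\varepsilon\le C/\delta+C\omega(3\delta)Y_\varepsilon.$$
Also, (3.1) with $L=L_\varepsilon$ shows that $Y_\varepsilon\le C|\log\varepsilon|+CP_\varepsilon$. Hence $\limsup_{\varepsilon\downarrow0}P_\varepsilon/|\log\varepsilon|\le C\omega(3\delta)$ for all small $\delta$. This proves (3.2). ◇

## 4. Vector fields vanishing on a von Koch curve

From now on $0<\gamma<\frac12$ is fixed. Let $Z$ be the image of the curve $\Gamma$ of Proposition 2.2(a) with $D=1+2\gamma$, placed inside $Q:=(-\frac12,\frac12)^2$. Denote by $U_+$ and $U_-$ the bounded and unbounded components of $\mathbf R^2\setminus Z$. Put $\nabla^\perp:=(-\partial_2,\partial_1)$.

**Lemma 4.1.** *For each vector field $V$ with $\|V\|_{C^{0,1}(\bar Q)}\le M$ there is a function $\psi$, compactly supported in $Q$ and smooth off $Z$, such that*
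$$\nabla^\perp\psi=V\text{ on }Z,\qquad\|\psi\|_{C^{1,2\gamma}}\le CM,\qquad|\nabla^2\psi|\le CM\operatorname{dist}(\cdot,Z)^{2\gamma-1}.$$

**Proof.** Put $W:=(V_2,-V_1)$. Since $1/D>\frac12$, the integral $p(t):=\int_0^tW(\Gamma)\cdot d\Gamma$ exists. The formula
$$\psi(\Gamma(t)):=p(t)-tp(1)$$
defines a function on $Z$, its right side being periodic. For $x=\Gamma(s)$, $y=\Gamma(t)$ and $|s-t|\le\frac12$, Proposition 2.2(b) gives
$$|\psi(y)-\psi(x)-W(x)\cdot(y-x)|\le CM(|t-s|^{2/D}+|t-s|)\le CM|x-y|^{1+2\gamma}.$$
Apply Proposition 2.2(c), and multiply by a cut-off function equal to $1$ near $Z$. ◇

**Lemma 4.2.** *Given a ball in $\mathbf R^N$, $N\ge2$, there are a function $g\in C^{1,1}(\mathbf R^N)$, $g\not\equiv0$, and a continuous vector field $J$, both compactly supported in the ball, such that*
$$\operatorname{div}J=g,\qquad|J|+|\nabla g|\le C|g|^\gamma.$$
*Moreover, $J$ is locally Lipschitz continuous on $\{g\ne0\}$.*

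**Proof.** First let $N=2$. Put $g:=g_{U_+}-tg_{U_-\cap Q}$, with $t>0$ chosen so that $\int g=0$. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\int\chi=1$, put $\bar g(x_2):=\int g\,dx_1$, and define
$$V_1:=\int_{-\infty}^{x_1}\big(g(s,x_2)-\chi(s)\bar g(x_2)\big)ds,\qquad V_2:=\chi(x_1)\int_{-\infty}^{x_2}\bar g(s)\,ds.$$
Then $V$ is Lipschitz continuous, vanishes outside $Q$, and has divergence $g$. With $\psi$ from Lemma 4.1, the field $J:=V-\nabla^\perp\psi$ is $2\gamma$-Hölder continuous and vanishes on $Z\cup Q^c$. The required bound follows from Proposition 2.2(d).

For $N>2$, multiply $g$ and $(J,0)$ by the square of a smooth cut-off function of $(x_3,\dots,x_N)$. The bound is preserved because $2\gamma<1$. Finally, rescale and translate. ◇

For $N\ge3$, let $S$ be the unit sphere of $\mathbf R^N$. We call a function on $S$ *invariant* if it depends only on $y=(\theta_1,\theta_2)$, and we put $d(\theta):=\operatorname{dist}(y,Z)$.

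**Lemma 4.3.** *If $H\in C^\gamma(S)$ is invariant and $\int_SH=0$, then there is a continuous tangent field $J$ on $S$, of class $C^1$ on $\{d>0\}$, such that*
$$\operatorname{div}_SJ=H,\qquad|J|+d\,|\nabla_SJ|\le C\|H\|_{C^\gamma}\,d^{2\gamma}.$$

**Proof.** Let $\phi\in C^{2,\gamma}(S)$ be the solution of $\Delta_S\phi=H$ with mean zero. It is invariant. Over $\bar Q$ use the coordinates $\theta=(y,\sqrt{1-|y|^2}\,\theta')$, $\theta'\in S^{N-3}$. The surface measure is $j(y)\,dy\,d\theta'$ with $j$ smooth and positive, and $\nabla_S\phi$ has the form $V(y)\cdot\partial_y$.

Apply Lemma 4.1 to $jV$. The field $j^{-1}\nabla^\perp\psi\cdot\partial_y$, extended by zero, is divergence-free and equals $\nabla_S\phi$ on $\{d=0\}$. Subtracting it from $\nabla_S\phi$, we obtain $J$. ◇

## 5. Application to the Laplacian

**Proof of Theorem 2.2.** Take $g,J$ from Lemma 4.2 for a ball contained in $\Omega$. For small $\varepsilon>0$ put $z_0:=\varepsilon g$ and $b_0:=\varepsilon(\nabla g-J)$. Then
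$$-\Delta z_0+z_0=-\operatorname{div}b_0,\qquad|b_0|+|\nabla z_0|\le C\varepsilon^{1-\gamma}|z_0|^\gamma.\tag{5.1}$$
Constants are independent of $\varepsilon$ and of the balls chosen below. We shall replace $b_0$ by a field of the form $\lambda\nabla u$.

By Vitali's theorem, almost all of $\{g\ne0\}$ is covered by countably many disjoint closed balls $B=\bar B(x_0,R)\subset\{g\ne0\}$ such that, with $\mu:=|z_0(x_0)|^\gamma/8$,
$$R\le\varepsilon|z_0(x_0)|,\qquad|z_0|\ge\tfrac34|z_0(x_0)|,\qquad|\nabla z_0|+|b_0|+R|\nabla b_0|\le C\varepsilon^{1-\gamma}\mu\quad\text{on }B.\tag{5.2}$$
Indeed, at each centre these conditions hold for all small radii. Fix one of the balls, and use polar coordinates $x=x_0+r\theta$, $\theta\in S:=S^{N-1}$.

*(Step 1) The first solution.* With $\Phi$ as in Section 3, put
$$u:=\Phi^{-1}(|r-r_0|+r_0-R)\quad\text{on }B.$$
The integral of $u$ is negative for $r_0=0$ and positive for $r_0=R$. Choose $r_0$ so that it vanishes. Then
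$$u=0\text{ on }\partial B,\qquad\int_Bu=0,\qquad|u|\le2R,\qquad\nabla u=\pm k_c(u)\theta.\tag{5.3}$$

*(Step 2) Making the flux radial.* The function
$$h(\theta):=b_0(R,\theta)\cdot\theta-R^{1-N}\int_0^R(\operatorname{div}b_0)(s,\theta)s^{N-1}ds$$
has mean zero, and $|h|\le C\varepsilon^{1-\gamma}\mu$. Fix a non-negative $\chi\in C_c^\infty(0,1)$, $\chi\not\equiv0$, and put $c_1:=\int\chi(t)t^{N-3}dt$, $c_2:=\int\chi(t)t^{N-1}dt$. The solution of
$$c_1\Delta_S\Theta-c_2R^2\Theta=h$$
has mean zero. Hence the $W^{2,p}$ estimates give $\|\Theta\|_{C^1}+\|\Delta_S\Theta\|_\infty\le C\|h\|_\infty$, uniformly for $R\le1$. Define
$$\phi:=R\chi(r/R)\Theta(\theta),\qquad\rho:=r^{1-N}\int_0^r(\Delta\phi-\phi+\operatorname{div}b_0-\mu u)(s,\theta)s^{N-1}ds.$$
Then
$$R^{-1}|\phi|+|\nabla\phi|+R|\Delta\phi|\le C\varepsilon^{1-\gamma}\mu,\qquad|\rho|\le(C\varepsilon^{1-\gamma}+2R^2)\mu\le\mu.\tag{5.4}$$

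The equation for $\Theta$ and (5.3) show that $\rho=b_0\cdot\theta$ on $\partial B$. Therefore $\nabla\phi-\rho\theta+b_0$ has zero normal trace on $\partial B$, and its divergence in $B$ is $\phi+\mu u$. Put
$$z_B:=\phi+\mu u,\qquad b_B:=\rho\theta+\mu\nabla u,$$
and extend both by zero. We have shown that
$$-\Delta z_B+z_B=-\operatorname{div}(b_B-1_Bb_0)\quad\text{in }\Omega.\tag{5.5}$$
By (5.3) and (5.4), $b_B=\lambda\nabla u$ on $B$ with $0\le\lambda\le2\mu$.

*(Step 3) The second solution.* Carry out this construction in every ball, and put $u=\lambda=0$ elsewhere. Define
$$z:=z_0+\sum_Bz_B,\qquad v:=u+z.$$
The pieces have disjoint supports and uniformly bounded gradients, so that $u,v\in H_0^1(\Omega)$. Since $b_0=0$ a.e. outside the balls, (5.1) and (5.5) give $-\Delta z+z=-\operatorname{div}(\lambda\nabla u)$. Hence
$$g^*:=-\Delta v+v=-\operatorname{div}(\nabla u+\lambda\nabla u)+u.$$

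Outside the balls, $\nabla u=\nabla v=0$ a.e. In particular $u\in K(u)$. On a ball $B$, (5.2)–(5.4) give $|v|\ge\frac12|z_0(x_0)|$ for small $\varepsilon$, and thus $k_c(v)\ge1+4\mu$. On the other hand,
$$|\nabla v|\le(1+\mu)(1+(2R)^\gamma)+C\varepsilon^{1-\gamma}\mu\le1+\mu+C\varepsilon^\gamma\mu\le1+2\mu.$$
So $v\in K(v)$. By Proposition 2.1, both $u$ and $v$ solve $P(g^*)$, and $|v|>|u|$ on each ball.

Finally, $|\nabla v|\le2$ and $v$ is supported in the ball chosen at the beginning. Shrinking that ball makes $\|g^*\|_{H^{-1}}$ arbitrarily small. ◇

Lemma 4.2 also shows that the exponent imposed on $a$ is optimal.

**Proposition 5.1.** *Let $N\ge2$ and $0<\gamma<\frac12$. There are $f\in C_c^\infty(\Omega)$ and a symmetric matrix $a(x,r)$ satisfying* (a1), *$\gamma$-Hölder continuous in $r$ uniformly in $x$, such that*
$$-\operatorname{div}(a(x,u)\nabla u)+u=f$$
*has two Lipschitz continuous solutions in $H_0^1(\Omega)$. Both solve $P(f)$ when $\beta(r)=r$ and $k_c$ is a large constant.*

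**Proof.** Choose $u\in C_c^\infty(\Omega)$ equal to $x_1$ near $\operatorname{supp}g$, and put $f:=u-\Delta u$, $v:=u+\varepsilon g$. On $\{g\ne0\}$ let
$$E:=\varepsilon(J-\nabla g),\qquad e:=\nabla v/|\nabla v|^2,\qquad A:=E\otimes e+e\otimes E-(E\cdot\nabla v)\,e\otimes e.$$
For small $\varepsilon$ we have $A\nabla v=E$ and $|A|\le C\varepsilon|g|^\gamma$. With $\vartheta(t):=\min\{t^+,1\}$, put
$$a(x,r):=I+\vartheta\Big(\frac{r-u(x)}{\varepsilon g(x)}\Big)A(x)$$
on $\{g\ne0\}$, and $a:=I$ elsewhere. This matrix satisfies (a1), and its $\gamma$-Hölder constant in $r$ is at most $C\varepsilon^{1-\gamma}$. Since $a(x,u)\nabla u=\nabla u$ and $a(x,v)\nabla v=\nabla u+\varepsilon J$, both $u$ and $v$ solve the equation. ◇

## 6. Application to bounded loads

In this section we prove Theorem 2.3. Both solutions will saturate the constraint in the shell $\Sigma:=\{1<|x|<2\}$. The difference of their radial derivatives oscillates with $k_c$. A small off-diagonal coefficient, oscillating in phase with it, produces the tangential flux of Lemma 4.3.

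We write $x=r\theta$, $\theta\in S$, and denote by $\nabla'$ the component of $\nabla$ orthogonal to $\theta$.

**Proof of Theorem 2.3.** *(Step 1) The threshold, the load and the first solution.* For small $\eta>0$ consider the Takagi type function
$$\kappa(s):=1+\eta\sum_{n\ge0}2^{-n\gamma}\operatorname{dist}(2^ns,\mathbf Z).$$
Then $\kappa\ge1$ and $\|\kappa-1\|_{C^\gamma}\le C_\gamma\eta$. On every dyadic interval $[p,p+\ell]$ of length $\ell=2^{-n}\le1$,
$$\kappa(p)-2\kappa(p+\ell/2)+\kappa(p+\ell)=-\eta\ell^\gamma.\tag{6.1}$$
Indeed, the terms of index less than $n$ are affine there, and those of index greater than $n$ vanish at the three points.

Let $\Psi'=\kappa$, $\Psi(2)=\eta-1$, and put $k_c:=\kappa\circ\Psi^{-1}$. Then $k_c\ge1$ and $\|k_c-1\|_{C^\gamma}\le C_\gamma\eta$. Put $\sigma_0:=(1-\eta)\min\{r,1\}\theta$. Let $u$ be the continuous radial function with
$$u=\Psi(r)\text{ on }\Sigma,\qquad\nabla u=\sigma_0\text{ on }\Omega\setminus\bar\Sigma.$$
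Then $u\in K(u)$, with $|\nabla u|=k_c(u)$ on $\Sigma$. We define $f:=u-\operatorname{div}\sigma_0$.

*(Step 2) The second solution.* Consider the invariant functions
$$g=g_t:=t\,g_{U_+}-(1-t)\,g_{U_-}\quad\text{on }S.$$
Fix $0<t_0<t_1<1$ with $\int_Sg_{t_0}<0<\int_Sg_{t_1}$. For $t\in[t_0,t_1]$ we have $|g|\asymp d^2$ and $|\nabla_Sg|\le Cd$. In what follows, constants may depend on $\eta$, but not on $t$ or on the small parameter $\varepsilon>0$. Near $\bar\Sigma$ put
$$w(x):=\max_{\nu\in S}\{x\cdot\nu+\varepsilon g(\nu)\},\qquad\zeta:=w-r.$$

With $\pi(x):=x/|x|$, every maximizer satisfies $\nu=\pi(x+\varepsilon\nabla_Sg(\nu))$. The right side is a contraction in $\nu$. Hence the maximizer $\nu(x)$ is unique and Lipschitz continuous, and $\nabla w=\nu$. In particular $|\nabla w|=1$. From
$$\nabla\zeta=\nu-\theta=\pi(x+\varepsilon\nabla_Sg(\nu))-\pi(x)$$
we see that $\nabla\zeta$ has Lipschitz constant at most $C\varepsilon$ and that $|\nu-\theta|\le C\varepsilon(d(\theta)+|\nu-\theta|)$. Also, $\zeta=\varepsilon g(\nu)-\frac r2|\nu-\theta|^2$ and $\partial_r\zeta=-\frac12|\nu-\theta|^2$. Thus
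$$\operatorname{Lip}(\nabla\zeta)\le C\varepsilon,\qquad|\nabla\zeta|\le C\varepsilon d,\qquad|\zeta-\varepsilon g(\theta)|+|\partial_r\zeta|\le C\varepsilon^2d^2.\tag{6.2}$$

On $\bar\Sigma$ put $v:=\Psi(w)$ and $z:=v-u$. Then $|\nabla v|=k_c(v)$ there, and
$$z=\zeta\big(\kappa(r)+O(|\zeta|^\gamma)\big),\qquad|\nabla_Sz|\le C\varepsilon d,\qquad\|z(r,\cdot)\|_{C^{1,\gamma}(S)}\le C\varepsilon.\tag{6.3}$$
Extend $z$ continuously by solving $-\Delta z+z=0$ in $\Omega\setminus\bar\Sigma$ with $z=0$ on $\partial\Omega$, and put $v:=u+z$. By [6, Theorems 8.33 and 8.34], the $C^{1,\gamma}$ norm of $z$ on each component of $\Omega\setminus\bar\Sigma$ is at most $C\varepsilon$. So $|\nabla v|<1$ there. Hence $v\in K(v)$, and $v\ne u$ by (6.2).

*(Step 3) The required tangential flux.* Put
$$q(r,\theta):=\partial_rz(1-,\theta)+\int_1^rz(s,\theta)s^{N-1}ds,\qquad H:=q(2,\cdot)-2^{N-1}\partial_rz(2+,\cdot).$$
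Then $|q|\le C\varepsilon$, $H$ is invariant, and $\|H\|_{C^\gamma}\le C\varepsilon$. The spherical mean of $z$ solves the same equation as $z$ off $\bar\Sigma$. By Hopf's lemma and (6.2), (6.3), there are fixed constants $c_1,c_2,c_3>0$ with
$$\int_SH=c_1\int_Sz(1,\cdot)+c_2\int_Sz(2,\cdot)+\int_\Sigma z=c_3\varepsilon\int_Sg_t+O(\varepsilon^{1+\gamma}).$$
This expression is continuous in $t$, so we can choose $t\in[t_0,t_1]$ with $\int_SH=0$. Take $J$ from Lemma 4.3, and put
$$R(r,\theta):=\int_1^rs^{N-2}\nabla'\zeta(s,\theta)\,ds,\qquad F:=J-R(2,\cdot).$$
By (6.2),
$$|\nabla_SR|\le C\varepsilon,\qquad|\operatorname{div}_SF|\le C\varepsilon,\qquad|F|+d\,|\nabla_SF|\le C\varepsilon d^{2\gamma}.\tag{6.4}$$

*(Step 4) The oscillating coefficient.* We construct a tangent field $b(r,\theta)$ with $|b|\le C\varepsilon^{1-\gamma}$ such that
$$E_u:=\int_1^rb\,\partial_ru\,ds,\qquad E_v:=\int_1^rb\,\partial_rv\,ds-(r-1)F$$
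vanish at $r=2$ and are Lipschitz continuous in $\theta$ with constant $C\varepsilon$.

Choose $0\le\alpha\in C_c^\infty(\frac14,1)$ with $\sum_{n\in\mathbf Z}\alpha(2^ns)=1$ for $s>0$. For a constant $\delta\in(0,1)$, to be fixed shortly, put $\alpha_n:=\alpha(2^n\varepsilon|g|/\delta)$. These functions form a partition of unity on $\{d>0\}$, with at most two non-zero terms at each point. If $\varepsilon$ is small compared with $\delta$, only large indices $n$ occur.

Let $I=[p,p+\ell]\subset[1,2]$ be a dyadic interval of length $\ell=2^{-n}$, with left and right halves $I^-$ and $I^+$. Put
$$\chi_I:=\pm\,\ell\Big/\!\int_{I^\pm}\kappa\ \text{ on }I^\pm,\qquad\chi_I:=0\ \text{ off }I,\qquad D_I(\theta):=\int_I\chi_I\,\partial_rv\,dr.$$
Then $|\chi_I|\le2$ and $\int_I\chi_I\partial_ru\,dr=0$. Hence $D_I$ is a linear combination, with bounded coefficients, of the values of $z$ at $r=p,\ p+\ell/2,\ p+\ell$.

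For $\theta\in\operatorname{supp}\alpha_n$ and $r\in I$, (6.2) and (6.3) give
$$z(r,\theta)=\zeta(p,\theta)\big(\kappa(r)+O(\delta^\gamma\ell^\gamma+\varepsilon\ell)\big).$$
Also, $|\chi_I|=2/\kappa(p)+O(\ell^\gamma)$ on $I$. Therefore, by (6.1),
$$D_I=\frac{2\zeta(p,\theta)}{\kappa(p)}\Big(-\eta\ell^\gamma+O(\delta^\gamma\ell^\gamma+\varepsilon\ell+\ell^{2\gamma})\Big),$$
with constants independent of $\delta$. Fix $\delta$ small, and then take $\varepsilon$ small, so that $\ell\le C\varepsilon/\delta$ is small as well. On $\operatorname{supp}\alpha_n$ we obtain
$$\ell\asymp\varepsilon d^2,\qquad|D_I|\ge c\,\ell^{1+\gamma},\qquad|\nabla_SD_I|\le C\varepsilon d,\qquad|\nabla_S\alpha_n|\le C/d.\tag{6.5}$$

Now define
$$B_I:=\frac{\ell\,\alpha_nF}{D_I},\qquad b:=\sum_n\ \sum_{|I|=2^{-n}}B_I(\theta)\chi_I(r),$$
where $B_I:=0$ off $\operatorname{supp}\alpha_n$. By (6.4), (6.5) and $2\gamma<1$,
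$$|B_I|\le C\varepsilon d^{2\gamma}\ell^{-\gamma}\le C\varepsilon^{1-\gamma},\qquad\ell|\nabla_SB_I|\le C\varepsilon^{1-\gamma}\Big(\frac\ell d+\frac{\varepsilon d}{\ell^\gamma}\Big)\le C\varepsilon.\tag{6.6}$$

A complete interval $I$ contributes $0$ to $\int b\,\partial_ru$ and $\ell\alpha_nF$ to $\int b\,\partial_rv$. So $E_u=E_v=0$ at $r=2$. For general $r$, let $I=[p,p+\ell]$ denote, for each $n$, the interval of length $2^{-n}$ containing $r$. Then
$$E_u=\sum_nB_I\int_p^r\chi_I\partial_ru\,ds,\qquad E_v=\sum_n\Big(B_I\int_p^r\chi_I\partial_rv\,ds-(r-p)\alpha_nF\Big).$$
The integrals here are $O(\ell)$, and their gradients in $\theta$ are $O(\varepsilon d)$. By (6.4)–(6.6), both sums have gradients $O(\varepsilon)$ on $\{d>0\}$. They are $O(\varepsilon d^2)$ and vanish on $\{d=0\}$. The Lipschitz bound therefore holds on all of $S$.

*(Step 5) The two fluxes.* Put
$$T_u:=E_u,\qquad T_v:=E_v+(r-1)F+R.$$
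These fields are Lipschitz continuous in $r$ and vanish at $r=1$. They satisfy $T_u(2,\cdot)=0$, $T_v(2,\cdot)=J$ and $|\operatorname{div}_ST_u|+|\operatorname{div}_ST_v|\le C\varepsilon$. For either of them put
$$\mathcal DT:=r^{2-N}\partial_rT-r^{1-N}(\operatorname{div}_ST)\,\theta.$$
For $\phi\in C_c^\infty(\Omega)$, integration by parts on $S$ gives
$$\int_\Sigma\mathcal DT\cdot\nabla\phi\,dx=\int_1^2\!\!\int_S\partial_r(T\cdot\nabla_S\phi)=\int_ST(2,\cdot)\cdot\nabla_S\phi(2,\cdot).\tag{6.7}$$
Define $\sigma_u:=\nabla u$ and $\sigma_v:=\nabla v$ off $\Sigma$. On $\Sigma$ define
$$\sigma_u:=\sigma_0+\mathcal DT_u,\qquad\sigma_v:=\sigma_0+\mathcal DT_v+r^{1-N}q\,\theta.$$
By (6.7), $\operatorname{div}\sigma_u=\operatorname{div}\sigma_0$ in $\Omega$. Using also $\operatorname{div}_SJ=H$ and the equation for $z$ off $\bar\Sigma$, we find
$$\int_\Omega\big((\sigma_v-\sigma_0)\cdot\nabla\phi+z\phi\big)dx=\int_S\big(q(2,\cdot)-2^{N-1}\partial_rz(2+,\cdot)-H\big)\phi(2,\cdot)=0.$$
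Consequently,
$$-\operatorname{div}\sigma_u+u=f=-\operatorname{div}\sigma_v+v\quad\text{in }\Omega.\tag{6.8}$$

*(Step 6) The matrix.* Put $\tau:=r^{2-N}b$. On $\Sigma$ the tangential components of $\sigma_u$ and $\sigma_v$ are, respectively,
$$\tau\,\partial_ru\qquad\text{and}\qquad\tau\,\partial_rv+\nabla'\zeta=\tau\,\partial_rv+\kappa(w)^{-1}\nabla'v.$$
Both radial components equal $1-\eta+O(\varepsilon)$. Moreover, $\partial_ru=\kappa(r)$ and $\partial_rv=\kappa(r)+O(\varepsilon^\gamma)$. Define
$$\hat a:=\kappa(w)^{-1}(I-\theta\otimes\theta)+\tau\otimes\theta+\theta\otimes\tau+\mu\,\theta\otimes\theta,$$
$$\mu:=\frac{\sigma_v\cdot\theta-\tau\cdot\nabla v}{\partial_rv}=\frac{1-\eta}{\kappa(r)}+O(\varepsilon^\gamma).$$
Then $\sigma_v=\hat a\nabla v$. The vector $\sigma_u-\hat a\nabla u$ is radial and of size $O(\varepsilon^\gamma)$, so it equals $\lambda'\nabla u$ with $\lambda'=O(\varepsilon^\gamma)$.

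Finally, put $a:=\hat a-\eta I$ on $\Sigma$ and $a:=I$ elsewhere. On $\Sigma$ we have
$$\sigma_v=a\nabla v+\eta\nabla v,\qquad\sigma_u=a\nabla u+(\eta+\lambda')\nabla u.$$
The matrix $a$ is symmetric, and $|a-I|\le C_\gamma\eta+O(\varepsilon^\gamma)$ in the operator norm. Choose first $\eta$ and then $\varepsilon$ small. The bounds of the theorem then hold, and $\eta+\lambda'>0$. Both functions saturate their constraints on $\Sigma$. By (6.8) and Proposition 2.1, $u$ and $v$ are distinct solutions of $P(f)$. ◇
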